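# Two-Step Frontier Estimation with Many Inputs: Quasi-Polynomial Sample Sizes under an Unknown Smooth Factor Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many firms are needed to estimate a monotone production frontier with $p$ inputs and bounded returns to scale, when mean efficiency is constant. The log-inputs follow an unknown nonlinear Gaussian factor model. The number of factors is arbitrary, and the gradient of each log-input has a bounded moment of order $q=\log p+3\log\log n$. If nearly efficient firms are not too rare, a two-step estimator has mean relative error $O(q^{3/2}/\sqrt{\log n})$, even with $n/(\log n)^3$ arbitrary outliers. For $p\ge(\log n)^{20}$, no estimator has worst-case error of smaller order than $\min\{1,\log p/\sqrt{\log n}\}$. The sample size needed for a small fixed error is therefore quasi-polynomial in $p$ and not polynomial, whereas envelopment estimators need exponentially many firms. If the squared output elasticities sum to $O(1/p)$, the minimax rate for the shape of the frontier is exactly $\min\{1,\sqrt{\log p/\log n}\}$ in the same range of $p$. The estimator uses exhaustive search, so these results concern statistical and not computational feasibility.

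Keywords: *curse of dimensionality, hypercontractivity, minimax rate, nonlinear factor model, outliers, shape constraints.*

## 1. INTRODUCTION

A production frontier $\rho(\mathbf x)$ is the largest output obtainable from inputs $\mathbf x\in(0,\infty)^p$, and a firm producing $y$ has efficiency $y/\rho(\mathbf x)$. Economic theory supplies a few axioms for $\rho$ but no functional form. Our aim is to determine how many firms must be observed to estimate $\rho$ from such axioms when the inputs are numerous and dependent, and their distribution is unknown.

The classical estimators are the Free Disposal Hull (FDH) of Deprins et al. (1984) and Data Envelopment Analysis (DEA) of Charnes et al. (1978). Their convergence rates have exponents of order $1/p$, as do the minimax rates for fixed $p$ (Korostelev et al., 1995). These rates say nothing until $n$ is exponential in $p$. The usual remedies are to aggregate inputs (Wilson, 2018) or to impose additivity (Wang and Yang, 2020; Fang et al., 2022).

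Building on Martins-Filho and Yao (2007), Chen et al. (2023) assume constant mean efficiency. They estimate the shape of the frontier by regression and its level by a high quantile of the residuals. Their work leaves three issues.

(i) The dimension is fixed. The curse of dimensionality is avoided only under additivity, which excludes interactions between inputs.

(ii) Their theory for the level needs a uniformly accurate pilot estimator, which is unavailable with many inputs.

(iii) Outliers must be bounded and confined to the output.

We address all three. We assume only that the frontier is monotone with bounded returns to scale, and that each log-input is a smooth function of unobserved Gaussian factors. Neither the functions nor the number of factors is known, and that number may be infinite. For a small fixed error $\varepsilon$ and $p\to\infty$, the required sample size satisfies

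$$
c\,\varepsilon^{-2}\log^2p\ \le\ \log n\ \le\ C\,\varepsilon^{-2}\log^3p .
$$

We do not close the gap between the two powers. When no input dominates production (Assumption A3\*), the bounds for the shape match, at $\log n\asymp\varepsilon^{-2}\log p$.

The main step is to show that one short list of frontiers, fixed in advance, approximates every admissible frontier under every admissible input distribution. The approximation holds only for most firms, but the quantile step of Chen et al. (2023) turns out to need no more.

The closest earlier work is of three kinds.

- For independent coordinates, Austin (2016) and Feldman and Vondrák (2016) show that related functions depend essentially on few variables.
- Bizeul and Klartag (2025) estimate Lipschitz functions at the rate $\sqrt{\log p/\log n}$ under log-concave designs with a polynomial approximation property. See arXiv:2612.44755 for that property under strong log-concavity.
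- Results for unknown manifolds or generative models, such as Bickel and Li (2007) and Schreuder et al. (2021), give bounds that need samples exponential in the latent dimension.

Our inputs need not be independent, log-concave or of low intrinsic dimension. We do not approximate the frontier by polynomials in the inputs. We use polynomials in the unobserved factors, and only to count distributions.

Section 2 describes the estimator, Section 3 gives the theory, and Section 4 concludes. Proofs are in the supplementary materials.

## 2. FRONTIER ESTIMATION WITH MANY INPUTS IN TWO STEPS

### 2.1. The model

As in Chen et al. (2023),

$$
Y_i=\rho(\mathbf X_i)R_i,\qquad 0\le R_i\le1,\qquad E(R_i\mid\mathbf X_i)=\mu_R. \tag{2.1}
$$

We call $m=\mu_R\rho$ the shape of the frontier. It determines all ratios of efficiencies. Error is measured by the truncated mean relative error

$$
L(\tilde\rho,\rho)=\int\min\{1,|\log\tilde\rho-\log\rho|\}\,dP_{\mathbf X}.
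$$

The analyst specifies a class $\mathcal R$ containing $\rho$, such as all positive concave frontiers, and a lower bound $\mu_0>0$ for $\mu_R$. Logarithms and exponentials act coordinatewise. Put

$$
\mathcal F=\{\mathbf z\mapsto c+\log\tilde\rho(e^{\mathbf z}):\tilde\rho\in\mathcal R,\ c\in\mathbb R\},\qquad f_0(\mathbf z)=\log m(e^{\mathbf z}).
$$

We also write $\varphi_\delta(t)=\min\{1,(t-\delta)_+\}$, which satisfies

$$
\varphi_{\delta+\delta'}(t+t')\le\varphi_\delta(t)+\varphi_{\delta'}(t'). \tag{2.2}
$$

### 2.2. The estimation procedure

*2.2.1. A list of candidates.* Set

$$
H=6(p+1)\log n,\qquad D=\lceil H^2(\log n)^{12}\rceil,\qquad K=\Big\lfloor\frac{\log n}{2\log(D+1)}\Big\rfloor-3 .
$$

If $K<1$, take $\hat m=\hat\rho=1$. Otherwise proceed as follows.

Let $[\mathbf v]$ be the result of clipping each coordinate of $\mathbf v$ to $[-n^3,n^3]$ and rounding it down to a multiple of $n^{-2}$. Let $\mathbf u$ be uniform on $\{\pm D^{-1/2}\}^D$. Let $\Lambda$ be the finite set of laws of $[Q(\mathbf u)]$, where $Q:\mathbb R^D\to\mathbb R^{1+p}$ ranges over polynomial maps of degree at most $K$.

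For each $\lambda\in\Lambda$ and $\delta\in\{0,1/n,\ldots,1\}$, choose $f_{\lambda,\delta}\in\mathcal F$ minimizing

$$
\int\varphi_\delta\big(|v_0-f(v_1,\ldots,v_p)|\big)\,d\lambda(\mathbf v) \tag{2.3}
$$

to within $1/n$. These functions form the list $\mathcal N$. It depends only on $n$, $p$ and $\mathcal R$.

*2.2.2. First step: the shape.* A band is a pair $b=(f,\varepsilon)$ with $f\in\mathcal N$ and $\varepsilon\in\{0,1/n,\ldots,2\}$. Its edges are $b^\pm=f\pm\varepsilon$. With $\mathbf z_i=\log\mathbf X_i$ and $\psi_{b,i}=\min\{Y_ie^{-b^-(\mathbf z_i)},1/\mu_0\}$, define

$$
\begin{aligned}
U(b,\tilde b)&=\frac1n\sum_i\mathbf 1\{b^-(\mathbf z_i)>\tilde b^+(\mathbf z_i)\}\,(1-\psi_{b,i}),\\
V(b,\tilde b)&=\frac1n\sum_i\mathbf 1\{b^-(\mathbf z_i)>\tilde b^+(\mathbf z_i)\}\,\big(\psi_{b,i}-e^{\tilde b^+(\mathbf z_i)-b^-(\mathbf z_i)}\big).
\end{aligned}
$$

A large $U$ indicates that $b$ is too high, and a large $V$ that $\tilde b$ is too low. The evidence against $b$ is

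$$
S(b)=\max_{\tilde b}\max\{U(b,\tilde b),V(\tilde b,b)\}\ge0 .
$$

Given $\alpha\in(0,1/4]$, let $\hat b=(\hat f,\hat\varepsilon)$ minimize $\varepsilon+S(b)/\alpha$, and put $\hat m(\mathbf x)=\exp\hat f(\log\mathbf x)$. This is a variant of minimum distance selection (Yatracos, 1985).

*2.2.3. Second step: the level.* Following Chen et al. (2023), let $\hat c$ be the $\lceil\alpha n\rceil$-th largest of the ratios $Y_i/\hat m(\mathbf X_i)$, and put $\hat\rho=\hat c\,\hat m$. This is a multiple of a member of $\mathcal R$, so it inherits constraints such as concavity.

## 3. THEORY

### 3.1. General assumptions

Throughout, $n$ is sufficiently large, $q=\log p+3\log\log n$ and $\kappa,\sigma\ge1$. The constants $c,C>0$ depend at most on $\mu_0$ and on $B$ and $c_R$ below.

**Assumption A1.** The pairs $(\mathbf X_i,R_i)$ are i.i.d. and satisfy (2.1) with $\mu_R\ge\mu_0$. Up to $n_o$ of the pairs $(\mathbf X_i,Y_i)$ are then replaced by arbitrary values, which may depend on the whole sample.

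**Assumption A2.** Let $\mathbf g$ be a finite or infinite sequence of independent standard normal variables. There is a vector $\mathbf Z=(Z_1(\mathbf g),\ldots,Z_p(\mathbf g))$ such that:

1. $P(\log\mathbf X\in A)\le B\,P(\mathbf Z\in A)$ for every Borel set $A$, and $\max_j|EZ_j|\le n$.
2. Each $Z_j$ belongs to the Gaussian Sobolev space $W^{1,q}$, with $(E|\nabla Z_j|^q)^{1/q}\le\sigma$.

**Assumption A3.** Every $\tilde\rho\in\mathcal R$ is positive and nondecreasing on $(0,\infty)^p$, and $\tilde\rho(t\mathbf x)\le t^\kappa\tilde\rho(\mathbf x)$ for $t\ge1$. Moreover, $\rho\in\mathcal R$ and $|\log\rho(1,\ldots,1)|\le n$.

**Assumption A4.** $P(R\ge1-t)\ge c_Rt^2$ for $0<t\le1$.

The two bounds by $n$ only restrict the units of measurement. Assumption A4 is a marginal version of Assumption A2.2 of Chen et al. (2023), so nearly efficient firms need not exist at every input level.

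Assumption A3 holds with $\kappa=1$ for all positive concave frontiers on $(0,\infty)^p$. It also covers S-shaped frontiers with bounded scale elasticity. If $a=\|\mathbf z-\mathbf z'\|_\infty$ then $e^{\mathbf z}\le e^ae^{\mathbf z'}$, so A3 gives

$$
|f(\mathbf z)-f(\mathbf z')|\le\kappa\|\mathbf z-\mathbf z'\|\qquad(f\in\mathcal F), \tag{3.1}
$$

where $\|\cdot\|$ is the maximum norm.

Assumption A2 restricts each input separately and allows arbitrarily strong dependence. It covers the following cases.

- **Lipschitz factor models.** Each $Z_j$ may be any $\sigma$-Lipschitz function of the factors. This includes lognormal inputs with any correlation matrix and log-variances at most $\sigma^2$.
- **Convex supports.** Let $p\ge2$, and let the density of $\mathbf X$ be at most $B$ times the uniform density on an unknown convex body in $[a,b]^p$, with $0<a<b$ fixed. Mikulincer and Shenfeld (2024) show that a compactly supported isotropic log-concave law on $\mathbb R^p$ is the image of Wiener measure under a map $T$ with $E\|\nabla T\|_{\rm op}^{2j}\le C^j(2j+1)!(\log p)^{12j}$ for all integers $j\ge1$. An affine change of variables gives A2 with $\sigma=C(b/a)q^7$.

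Our second result weakens A2 and strengthens A3.

**Assumption A2\*.** Assumption A2.1 holds, $Z_j\in W^{1,2}$, and $p^{-1}\sum_jE|\nabla Z_j|^2\le\sigma^2$.

**Assumption A3\*.** Assumption A3 holds, and (3.1) holds with the norm $\|\mathbf z\|=(p^{-1}\sum_jz_j^2)^{1/2}$.

For differentiable frontiers, the last condition says that the squared output elasticities sum to at most $\kappa^2/p$. Which inputs matter may still vary with $\mathbf x$.

### 3.2. Rates of convergence

**Theorem 3.1.** *Suppose that A1–A4 hold and $n_o\le n/(\log n)^3$. Take $\alpha=(\log n)^{-2}$. With probability at least $1-1/n$,*

$$
L(\hat\rho,\rho)\le C\kappa\sigma\,\frac{q^{3/2}}{\sqrt{\log n}} .
$$

The number of factors does not appear, and the estimator uses no knowledge of $\sigma$ or $\mathbf Z$. For fixed $\kappa$ and $\sigma$, it is consistent whenever $\log p=o\{(\log n)^{1/3}\}$.

Let $\omega(a)=\inf\{t:P(-\log R\le t)\ge a\}$ be the quantile function of inefficiency.

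**Theorem 3.2.** *Suppose that A1, A2\* and A3\* hold, and let $\alpha\in(0,1/4]$. With probability at least $1-1/n$,*

$$
L(\hat m,m)\le\frac C\alpha\Big(\kappa\sigma\sqrt{\frac q{\log n}}+\frac{n_o}n\Big),
$$

*and $L(\hat\rho,\rho)$ satisfies the same bound with $\omega(2\alpha)$ added.*

Both theorems remain true when $L$ is averaged over the $n$ original firms instead of over $P_{\mathbf X}$. They therefore also control the estimated efficiency scores.

*Minimax lower bounds.*

**Theorem 3.3.** *Let $p\ge(\log n)^{20}$, $R\equiv1$, $n_o=0$ and $B=\sigma=1$. For every estimator $\tilde\rho$:*

*(a) some concave frontier and input law satisfy A2 and A3 with $\kappa=1$, and*

$$
EL(\tilde\rho,\rho)\ge c\min\Big\{1,\frac{\log p}{\sqrt{\log n}}\Big\};
$$

*(b) some concave frontier and input law satisfy A2\* and A3\* with $\kappa=2$, and*

$$
EL(\tilde\rho,\rho)\ge c\min\Big\{1,\sqrt{\frac{\log p}{\log n}}\Big\}.
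$$

Part (a) rules out sample sizes polynomial in $p$, even when every firm is efficient. The input laws in the proof mix two populations, one of which lies on a curved surface. They are not log-concave, and we make no claim of optimality for that subclass.

Theorems 3.2 and 3.3(b) give the following.

**Corollary 3.1.** *Fix $\kappa\ge2$ and $\sigma\ge1$, and let $p\ge(\log n)^{20}$ and $n_o=0$. Over all models satisfying A1, A2\* and A3\*, with or without concavity,*

$$
\inf_{\tilde m}\sup EL(\tilde m,m)\asymp\min\Big\{1,\sqrt{\frac{\log p}{\log n}}\Big\}.
$$

*The same rate holds for $\rho$ if $P(R=1)$ is bounded below by a known positive constant.*

Polynomial samples thus suffice for the shape when no input dominates, but they do not suffice in general.

### 3.3. Why a fixed list suffices

With $\|\cdot\|$ the norm in (3.1), define

$$
a(\delta)=\inf_QE\,\varphi_\delta\big(|f_0(\mathbf Z)-Q_0(\mathbf g)|+\kappa\|\mathbf Z-Q_{1:p}(\mathbf g)\|\big).
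$$

The infimum is over polynomial maps of degree at most $K$ in finitely many factors.

**Proposition 3.1.** *Let $K\ge1$ and $\kappa\sigma\le\log n$. Then $|\mathcal N|\le(n+1)e^{\sqrt n}$. Under A2 and A3, or under A2\* and A3\*, for each $\delta\in\{0,1/n,\ldots,1\}$ some $f\in\mathcal N$ satisfies*

$$
E\,\varphi_{2\delta}\big(|f(\mathbf Z)-f_0(\mathbf Z)|\big)\le2a(\delta)+C(\log n)^{-3}.
$$

After rounding, a polynomial model with any number of factors has almost the same law as one with $D$ factors, and there are few such laws. By (3.1), a frontier that fits a nearby joint law of inputs and output also fits the true one. The factors never have to be recovered.

### 3.4. A comparison with envelopment

Let the $\log X_j$ be independent and uniform on $[-1,1]$, let $\rho$ be the geometric mean, and let $R\equiv1$. All our assumptions hold.

For a new firm with inputs $\mathbf x$, let $\ell(\mathbf x')$ be the average of $x_j'$ over $\{j:x_j\le1\}$. We have $EX_j=\sinh1>1.17$ and $E(X_j\mid X_j\le1)=1-e^{-1}<0.64$. By Hoeffding's inequality, with probability at least $1-Cne^{-cp}$,

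$$
\ell(\mathbf X_i)\ge1.1\ge Y_i\ \text{ for all }i,\qquad \ell(\mathbf x)\le0.7,\qquad\rho(\mathbf x)\ge0.9 .
$$

FDH and DEA lie below every nondecreasing linear function that envelops the data. Their error therefore stays bounded away from zero until $n$ is exponential in $p$.

## 4. CONCLUSION

Under an unknown smooth Gaussian factor model and constant mean efficiency, monotonicity and bounded returns to scale suffice to estimate a frontier from quasi-polynomially many firms, provided nearly efficient firms are not too rare. Polynomially many firms do not suffice. When no input dominates, the minimax rate for the shape is determined up to constants.

A factor $\sqrt{\log p}$ remains between Theorems 3.1 and 3.3(a). The rates are logarithmic in $n$ and the estimator is impractical to compute. Finding useful subclasses with efficient algorithms is a natural next step.

## REFERENCES

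Austin, T. (2016). On the failure of concentration for the $\ell^\infty$-ball. *Israel Journal of Mathematics 211*.

Bickel, P. J. and B. Li (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes Monograph Series 54*.

Bizeul, P. and B. Klartag (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Charnes, A., W. Cooper, and E. Rhodes (1978). Measuring the efficiency of decision making units. *European Journal of Operational Research 2*.

Chen, Y., H. S. Torrent, and F. A. Ziegelmann (2023). Robust nonparametric frontier estimation in two steps. *Econometric Reviews*.

Deprins, D., L. Simar, and H. Tulkens (1984). Measuring labor inefficiency in post offices. In *The Performance of Public Enterprises*.

Fang, Y., L. Xue, C. Martins-Filho, and L. Yang (2022). Robust estimation of additive boundaries with quantile regression and shape constraints. *Journal of Business and Economic Statistics 40*.

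Feldman, V. and J. Vondrák (2016). Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM Journal on Computing 45*.

*Gaussian-rate polynomial approximation for strongly log-concave measures.* Preprint, arXiv:2612.44755.

Ghazi, B., P. Kamath, and P. Raghavendra (2018). Dimension reduction for polynomials over Gaussian space and applications. arXiv:1708.03808.

Klartag, B. and O. Regev (2011). Quantum one-way communication can be exponentially stronger than classical communication. *Proceedings of STOC*.

Korostelev, A. P., L. Simar, and A. B. Tsybakov (1995). Efficient estimation of monotone boundaries. *The Annals of Statistics 23*.

Martins-Filho, C. and F. Yao (2007). Nonparametric frontier estimation via local linear regression. *Journal of Econometrics 141*.

Mikulincer, D. and Y. Shenfeld (2024). The Brownian transport map. *Probability Theory and Related Fields*. Theorem 1.4 of arXiv:2111.11521.

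Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis 12*.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics 1206*.

Schreuder, N., V.-E. Brunel, and A. Dalalyan (2021). Statistical guarantees for generative models without domination. *Proceedings of ALT*.

Wang, L. and L. Yang (2020). Estimation of additive frontier functions with shape constraints. *Journal of Nonparametric Statistics 32*.

Wilson, P. W. (2018). Dimension reduction in nonparametric models of production. *European Journal of Operational Research 267*.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics 13*.

# Supplementary Materials

## S1. PROOFS

We have $\log(D+1)\le Cq$. If $K<1$, then $q\ge c\log n$, and the upper bounds are trivial because $L\le1$. They are also trivial if $\kappa\sigma>\log n$. In proving them we may therefore assume

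$$
K\ge1,\qquad K\ge c\log n/q,\qquad p\le n,\qquad\kappa\sigma\le\log n .
$$

The first lemma reduces the number of factors. The substitution $\mathbf g=M\mathbf u$ comes from Ghazi et al. (2018). Using hypercontractivity to sample small sets follows Klartag and Regev (2011).

**Lemma S1.** *Let $\Psi$ be a measurable map from $\mathbb R^d$ to a set with at most $e^H$ elements, and let $D\ge H^2$. There is a $d\times D$ matrix $M$ such that the laws of $\Psi(\mathbf g)$ and $\Psi(M\mathbf u)$ are within $e^{-H}+C(H/\sqrt D)^{1/2}$ in total variation.*

**Proof.** Give $M$ independent standard normal entries. Let $\nu$ be the law of $\Psi(\mathbf g)$, and $\nu_M$ the law of $\Psi(M\mathbf u)$ given $M$. Then $E\nu_M=\nu$.

Let $\mathbf u'$ be an independent copy of $\mathbf u$. Given both, $M\mathbf u$ and $M\mathbf u'$ are standard Gaussian vectors with correlation $r=\langle\mathbf u,\mathbf u'\rangle$. By Gaussian hypercontractivity (Nelson, 1973), they both fall in a set of measure $v$ with probability at most $v^{2/(1+|r|)}\le v^{2-2|r|}$.

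Hence every atom $w$ with $\nu(w)\ge e^{-2H}$ satisfies

$$
\operatorname{Var}\nu_M(w)\le\nu(w)^2\big(Ee^{4H|r|}-1\big)\le C\nu(w)^2H/\sqrt D .
$$

The last step uses $e^x-1\le xe^x$ and the fact that $\sqrt D\,r$ is sub-Gaussian. The other atoms have total $\nu$-mass at most $e^{-H}$. Thus

$$
E\sum_w|\nu_M(w)-\nu(w)|\le2e^{-H}+C(H/\sqrt D)^{1/2},
$$

and some $M$ attains this bound. □

**Proof of Proposition 3.1.**

First, we count. A rounded coordinate takes at most $n^6$ values. Polynomials of degree at most $K$ on $\mathbb R^D$ form a space of dimension $N\le(D+1)^K$. The rounded values of such a polynomial at the $2^D$ possible points $\mathbf u$ are determined by the position of its coefficient vector relative to at most $2^Dn^6$ half-spaces. There are at most $(2^Dn^6+1)^N$ such patterns. Therefore

$$
\log|\Lambda|\le(p+1)(D+1)^K(D+7\log n)\le(D+1)^{K+3}\le\sqrt n .
$$

Second, take $Q$ attaining $a(\delta)$ to within $1/n$. Put $\mathbf W=[Q(\mathbf g)]$ and

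$$
\Delta=|f_0(\mathbf Z)-W_0|+\kappa\|\mathbf Z-\mathbf W_{1:p}\| .
$$

The Gaussian Poincaré inequality gives $\sum_j\operatorname{Var}Z_j\le p\sigma^2$. So, with probability at least $1-1/n$, we have $\|\mathbf Z\|_\infty\le n^2$ and hence $|f_0(\mathbf Z)|\le n^3$. On this event, clipping cannot increase the error in any coordinate. Rounding adds at most $1/n$ to $\Delta$. Thus $E\varphi_\delta(\Delta)\le a(\delta)+3/n$.

By (3.1), every $f\in\mathcal F$ satisfies

$$
\Big||W_0-f(\mathbf W_{1:p})|-|f_0(\mathbf Z)-f(\mathbf Z)|\Big|\le\Delta. \tag{S1}
$$

Third, apply Lemma S1 to $\Psi=[Q]$. Since $Q(M\,\cdot)$ has degree at most $K$, some $\lambda\in\Lambda$ is within $\eta=C(\log n)^{-3}$ of the law of $\mathbf W$.

Taking $f=f_0$ in (S1) shows that the criterion (2.3) at $f_0$ is at most $E\varphi_\delta(\Delta)+\eta$. Hence $f=f_{\lambda,\delta}$ satisfies

$$
E\varphi_\delta\big(|W_0-f(\mathbf W_{1:p})|\big)\le E\varphi_\delta(\Delta)+2\eta+1/n .
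$$

Applying (S1) to this $f$, and then (2.2), completes the proof. □

Let $\Pi_K$ be the orthogonal projection onto the closed span of the Hermite polynomials of degree at most $K$. The Hermite expansion gives

$$
\|h-\Pi_Kh\|_{L^2}\le\|\nabla h\|_{L^2}/\sqrt K. \tag{S2}
$$

Elements of this span are $L^2$ limits of polynomials in finitely many factors. Since $\varphi_\delta$ is Lipschitz, they may be used to bound $a(\delta)$.

**Lemma S2.** *Let $q\ge2$ and $\|\nabla h\|_{L^q}\le v$. Some $Q$ in the range of $\Pi_K$ satisfies $P(|h-Q|>5vq/\sqrt K)\le2e^{-q}$.*

**Proof.** We use the rotation argument of Pisier (1986). Let $\mathbf g_t=\mathbf g\cos t+\mathbf g'\sin t$, where $\mathbf g'$ is an independent copy of $\mathbf g$. Put $\theta=\min\{\sqrt{2q/K},\pi/2\}$ and $h_\theta=E\{h(\mathbf g_\theta)\mid\mathbf g\}$.

For each $t$, the vector $\mathbf g_t$ and its derivative in $t$ are independent and standard normal. A standard normal variable has $L^q$ norm at most $\sqrt q$. Integrating the derivative of $h(\mathbf g_t)$ over $[0,\theta]$ therefore gives

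$$
\|h-h_\theta\|_{L^q}\le\theta\sqrt q\,v\le\sqrt2\,vq/\sqrt K .
$$

The map $h\mapsto h_\theta$ multiplies the Hermite component of degree $j$ by $\cos^j\theta$, and $\cos^K\theta\le e^{-q}$. With $Q=\Pi_Kh_\theta$, (S2) gives $\|h_\theta-Q\|_{L^2}\le e^{-q}v/\sqrt K$.

Apply Markov's inequality at the thresholds $e\sqrt2\,vq/\sqrt K$ and $v/\sqrt K$. The two exceptional probabilities are at most $e^{-q}$ and $e^{-2q}$. □

**Lemma S3.** *Assume A1 and the conditions of Proposition 3.1. Fix $\delta\in\{0,1/n,\ldots,1\}$ and put*

$$
T=\delta+\alpha^{-1}\{a(\delta)+(\log n)^{-3}+n_o/n\}.
$$

*With probability at least $1-1/n$, we have $L(\hat m,m)\le CT$ and $L(\hat\rho,\rho)\le CT+\omega(2\alpha)$. The same bounds hold for averages over the original sample.*

**Proof.** We may assume that $T$ is below a small constant. In particular, $n_o\le\alpha n/4$ and $\alpha\ge(\log n)^{-3}$.

Consider the following functions of one firm:

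- the summands of all the statistics $U$ and $V$;
- $\varphi_t(|f-f'|)$, for $f,f'\in\mathcal N\cup\{f_0\}$ and $t\in\{0,1/n,\ldots,6\}$;
- the indicator of $\{-\log R\le\omega(2\alpha)\}$.

There are at most $e^{C\sqrt n}$ of them, each bounded by $1/\mu_0$. By Hoeffding's inequality, with probability at least $1-1/n$, all their averages over the original sample are within $Cn^{-1/4}$ of their means. Outliers change each average used below by at most $Cn_o/n$. Both quantities are at most $C\alpha T$. We work on this event.

*The shape.* By Proposition 3.1 and A2.1, there is a band $b=(f,\varepsilon)$ with $\varepsilon=2\delta$ such that the function $\chi=\varphi_\varepsilon(|f-f_0|)$ satisfies $E\chi(\log\mathbf X)\le C\alpha T$.

Since $Y=e^{f_0}R/\mu_R$ and $R/\mu_R\le1/\mu_0$, we have $E(\psi_b\mid\mathbf X)\ge\min\{1,e^{f_0-b^-}\}$. Thus

$$
1-E(\psi_b\mid\mathbf X)\le\chi .
$$

Where $\tilde b^->b^+$, we also have

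$$
E(\psi_{\tilde b}\mid\mathbf X)-e^{b^+-\tilde b^-}\le\min\{1/\mu_0,\ e^{(f_0-b^+)_+}-1\}\le2\chi/\mu_0 .
$$

Therefore $S(b)\le C\alpha T$. By minimality, $\hat\varepsilon\le CT$ and $S(\hat b)\le C\alpha T$.

Adding the four statistics that compare $b$ and $\hat b$ cancels the outputs and gives

$$
\frac1n\sum_i\Big(1-e^{-(|\hat f(\mathbf z_i)-f(\mathbf z_i)|-\hat\varepsilon-\varepsilon)_+}\Big)\le2S(b)+2S(\hat b).
$$

Use $1-e^{-x}\ge\min\{1,x\}/2$, the deviation bounds and (2.2). With $t=\hat\varepsilon+2\varepsilon\le CT$, the average of $\varphi_t(|\hat f-f_0|)$ is at most $C\alpha T$, both in the population and over the original sample. This proves the bounds for $\hat m$.

*The level.* By Markov's inequality, at most $\alpha n/4$ original firms have $|\hat f-f_0|>CT$, after enlarging $C$. Apart from these firms and the outliers, so for all but $\alpha n/2$ indices,

$$
\big|\log\{Y_i/\hat m(\mathbf X_i)\}-\log(R_i/\mu_R)\big|\le CT ,
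$$

or else both ratios are zero. Since $R_i\le1$, it follows that $\log(\hat c\mu_R)\le CT$.

At least $7\alpha n/4$ original firms have $-\log R_i\le\omega(2\alpha)$. At least $5\alpha n/4\ge\lceil\alpha n\rceil$ of them are not exceptional. Hence $\log(\hat c\mu_R)\ge-\omega(2\alpha)-CT$. The bounds for $\hat\rho$ follow from $\hat\rho/\rho=\hat c\mu_R\,\hat m/m$. □

**Proof of Theorem 3.1.**

By (3.1) and the chain rule, applied first to mollifications of $f_0$,

$$
\|\nabla(f_0\circ\mathbf Z)\|_{L^q}\le\kappa\big\|\max_j|\nabla Z_j|\big\|_{L^q}\le\kappa p^{1/q}\sigma\le e\kappa\sigma .
$$

Let $\delta$ be $20\kappa\sigma q/\sqrt K$ rounded up to a multiple of $1/n$. If $\delta>1$, the theorem is trivial. Otherwise, apply Lemma S2 to $f_0\circ\mathbf Z$ and to each $Z_j$. Since $5(e+1)<20$,

$$
a(\delta)\le2(p+1)e^{-q}\le4(\log n)^{-3}.
$$

Thus $T\le\delta+C/\log n$ in Lemma S3. Assumption A4 gives $\omega(2\alpha)\le C/\log n$. The result follows from $K\ge c\log n/q$. □

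**Proof of Theorem 3.2.**

Under A3\*, the chain rule and the Cauchy–Schwarz inequality give

$$
E|\nabla(f_0\circ\mathbf Z)|^2\le\kappa^2p^{-1}\sum_jE|\nabla Z_j|^2\le\kappa^2\sigma^2 .
$$

Applying (S2) to every coordinate yields $a(0)\le2\kappa\sigma/\sqrt K$. Now use Lemma S3 with $\delta=0$. □

**Proof of Theorem 3.3.**

We construct two populations with different outputs, whose inputs cannot be told apart from $n$ examples. Bizeul and Klartag (2025) prove a lower bound of the form (b) for a fixed design and a larger class of regression functions. Here the input law is itself drawn at random.

For part (a), put $r=\lceil\sqrt p\rceil$ and $\beta=\sqrt{\log p}$. For part (b), put $r=\lceil p/4\rceil$ and $\beta=1$. Let $d=\lfloor p^{1/4}\rfloor$, and let $k$ be the smallest odd integer that is at least $24(1+\log n/\log p)$. Since $p\ge(\log n)^{20}$, for large $n$ we have

$$
q\le2\log p\le d,\qquad 2k/d\le p^{-1/8}.
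$$

*The inputs.* Let $G_1,\ldots,G_p$ be independent centred Gaussian fields on the torus $[0,2\pi)^d$ with covariance $\gamma(\mathbf t,\mathbf t')^k$, where

$$
\gamma(\mathbf t,\mathbf t')=d^{-1}\sum_{l=1}^d\cos(t_l-t_l').
$$

These are random trigonometric polynomials, with $G_j(\mathbf t)\sim N(0,1)$ and $\nabla G_j(\mathbf t)\sim N(0,(k/d)I_d)$. Each integrates to zero because $k$ is odd.

The factors are $g_0,g_1,\ldots,g_d,\xi_1,\ldots,\xi_p$. Put $t_l=2\pi\Phi(g_l)$, where $\Phi$ is the standard normal distribution function, and $\tau=\min\{1,|g_0|\}$. Define

$$
\log X_j=Z_j=\begin{cases}s\tau\,G_j(\mathbf t),&g_0>0,\\ s\tau\,\xi_j,&g_0\le0.\end{cases}
$$

Then $EZ_j=0$ for every realization of $G$, and

$$
|\nabla Z_j|\le s\big(1+|\xi_j|+|G_j(\mathbf t)|+\sqrt{2\pi}\,|\nabla G_j(\mathbf t)|\big).
$$

Jointly over $G$ and the factors, the right side has $L^q$ norm at most $Cs\sqrt{q+k}$ and $L^2$ norm at most $Cs\sqrt k$.

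In part (a), take $s=c/\sqrt{q+k}$ with $c$ small. By Markov's inequality, A2 holds with $\sigma=1$ except on a set of $G$ of probability at most $pe^{-q}=o(1)$. In part (b), take $s=c/\sqrt k$. Then A2\* holds with probability at least $0.99$.

*The frontier.* Let $J(\mathbf t)$ index the $r$ smallest of $G_1(\mathbf t),\ldots,G_p(\mathbf t)$. Let $\mathcal J$ collect the sets $J(\mathbf t)$ as $\mathbf t$ ranges over a regular grid with $N=(np)^5$ points per axis. Then $\log|\mathcal J|\le5d\log(np)=o(r)$. Put

$$
\rho(\mathbf x)=\min\Big\{e^{-s/4},\ \min_{J\in\mathcal J}\prod_{j\in J}x_j^{1/r}\Big\}.
$$

This frontier is positive, nondecreasing and concave. In part (b) it satisfies A3\* with $\kappa=2$, since $\sqrt{p/r}\le2$.

*The outputs reveal only the population.* Draw $G$, and then $n+1$ firms, the last serving as the test point. The following three events hold with probability $1-o(1)$.

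1. **$J(\mathbf t_i)\in\mathcal J$ for all $i$.** Let $\zeta=(np)^{-3}$. For a given $i$, two of the values $G_j(\mathbf t_i)$ are within $2\zeta$ of each other with probability at most $p^2\zeta$. Moving $\mathbf t_i$ to the nearest grid point changes each value by a centred variable of variance at most $k\pi^2/N^2$. So the ordering changes with probability at most $p^2\zeta+pk\pi^2/(N\zeta)^2=o(1/n)$.

2. **$r^{-1}\sum_{j\in J}\xi_{ij}\ge-1/4$ for all $i$ and $J\in\mathcal J$.** The failure probability is at most $(n+1)|\mathcal J|e^{-r/32}=o(1)$.

3. **At least $r$ of the values $G_j(\mathbf t_{n+1})$ are at most $-\beta/2$.** Their number is binomial with mean $p\Phi(-\beta/2)$. This exceeds $p^{3/4}$ in part (a) and $0.3p$ in part (b).

On these events, $\log Y_i=-s/4$ if $g_{0i}\le0$. If $g_{0i}>0$, then $\log Y_i$ is the minimum of $-s/4$ and the average of the $r$ smallest coordinates of $\mathbf Z_i$.

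Consequently, on these events, $\log\tilde\rho(\mathbf X_{n+1})$ equals a fixed function $A$ of

$$
(\mathbf Z_i,\operatorname{sign}g_{0i})_{i\le n}\quad\text{and}\quad\mathbf Z_{n+1}.
$$

The true value $\log\rho(\mathbf X_{n+1})$ equals $-s/4$ if $g_{0,n+1}\le-1$. It is at most $-s\beta/2\le-s/4-s\beta/4$ if $g_{0,n+1}\ge1$.

*The inputs hide the population.* Given the $\mathbf t_i$, the $p$ vectors $(G_j(\mathbf t_i))_{i\le n+1}$ are independent $N(0,\Gamma)$, with $\Gamma_{ii'}=\gamma(\mathbf t_i,\mathbf t_{i'})^k$. For $i\ne i'$, the variable $\gamma(\mathbf t_i,\mathbf t_{i'})$ is an average of $d$ independent symmetric variables in $[-1,1]$. Hence

$$
E\Gamma_{ii'}^2\le(2k/d)^k\le p^{-k/8}\le(np)^{-3},
$$

so $p\|\Gamma-I\|_F^2\to0$ in probability. When $\|\Gamma-I\|_F\le1/2$, this quantity bounds the Kullback–Leibler divergence of $N(0,\Gamma)^{\otimes p}$ from $N(0,I)^{\otimes p}$.

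By Pinsker's inequality, the law of $(g_{0i},\mathbf Z_i)_{i\le n+1}$ is therefore within $o(1)$, in total variation, of the law in which $\mathbf Z_i=s\tau_i\boldsymbol\xi_i$ for every $i$. Under that law, the sign of $g_{0,n+1}$ is independent of $(A,|g_{0,n+1}|)$.

*Conclusion.* Put $a_0=-s/4-s\beta/8$. The event

$$
\{g_{0,n+1}\le-1,\ A\le a_0\}\cup\{g_{0,n+1}\ge1,\ A>a_0\}
$$

has probability $\Phi(-1)-o(1)$, and $\Phi(-1)>0.15$. Intersect it with events 1–3 and with the event that $G$ gives an admissible input law. The intersection has probability at least $0.1$, and on it

$$
|\log\tilde\rho(\mathbf X_{n+1})-\log\rho(\mathbf X_{n+1})|\ge s\beta/8 .
$$

Some admissible $G$ therefore has $EL(\tilde\rho,\rho)\ge0.1\min\{1,s\beta/8\}$. Substituting the values of $s$, $\beta$ and $k$ gives (a) and (b). □
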